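\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Cl}{\textnormal{Cluster}}
\newcommand{\all}{\textnormal{all}}

\title{Selective inference for clustering with unknown variance\\ and heterogeneous clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After clustering a dataset, we often want to test whether two of the estimated clusters have the same average mean. \citet{gao} give an exact selective test of this hypothesis when the noise level is known. For an unknown noise level, \citet{yb} introduce a truncated F test, but only for the much stronger null that every point in the two clusters has the same mean. This restriction has been regarded as unavoidable, and later extensions retain it. We ask what the truncated F test does under the original null, and find that it is valid, in finite samples and with no correction. This holds for arbitrary means, any number of clusters, and any clustering procedure that treats the data points symmetrically, which every procedure does once the rows are shuffled. The stronger null is exactly the least favorable case. As a consequence, residuals can be pooled across all clusters, and the test can be inverted into a confidence region. We also prove that the usual plug-in test, at nominal level $\alpha$, has a finite-sample selective error of at most about $2\alpha$. Finally, we show that the error of the truncated F test can approach one if we drop the symmetry or condition on less. The same is true of its analogue for an unknown covariance matrix, although that test is valid whenever the clustering is affine invariant.
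\end{abstract}

\section{Introduction}

Clustering algorithms return well-separated groups even when the data contain none, so a classical test comparing two estimated clusters rejects far too often. Selective inference repairs this by calibrating the test conditionally on the outcome of the clustering; see \citet{fithian} for the general framework and \citet{review} for a recent review.

To fix notation, let $X\in\R^{n\times q}$ have independent rows
\begin{equation}\label{eq:model}
X_i\sim\mathcal N(\mu_i,\sigma^2\I_q),\qquad i\in[n],
\end{equation}
and suppose that an algorithm partitions $[n]$ into clusters $C_1,\dots,C_K$. For known $\sigma$, \citet{gao} and \citet{cw} construct exact tests of
\begin{equation}\label{eq:weak}
H_0(C_k,C_{k'}):\quad \frac1{|C_k|}\sum_{i\in C_k}\mu_i=\frac1{|C_{k'}|}\sum_{i\in C_{k'}}\mu_i .
\end{equation}
We call this the \emph{weak null}. It compares the two clusters without assuming that either is homogeneous.

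Two approaches are in use when $\sigma$ is unknown. The first plugs in an overestimate of $\sigma$, and has asymptotic guarantees \citep{gao,cw,gonzalez}, as does its counterpart in regression \citep{trtw}. The second, due to \citet{yb}, uses a truncated F statistic of the kind developed for regression by \citet{loftus}. It is exact in finite samples, but for the \emph{strong null}
\begin{equation}\label{eq:strong}
H_0'(C_k,C_{k'}):\quad \mu_i=\mu_{i'}\ \text{ for all } i,i'\in C_k\cup C_{k'} .
\end{equation}
\citet[Section 3]{yb} argue that this change is forced by the nuisance parameters that appear when means vary within a cluster. The strong null is also adopted by \citet{yh} for multiple pairs of k-means clusters, by \citet{wbp} for randomized hierarchical clustering, and by \citet[Remark 2.2]{cg} for an unknown covariance matrix. The distinction matters for interpretation. A rejection of \eqref{eq:strong} could reflect variation inside one cluster, and so does not by itself establish a difference between the two.

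In this work, we ask whether such variation can really make the truncated F test reject too often. We show that it cannot: as long as the clustering treats the data points symmetrically, the p-value of \citet{yb} is valid under the weak null, and variation within clusters makes it strictly conservative. The same holds for the p-values of \citet{yh} and \citet{wbp}. To our knowledge, no guarantee under \eqref{eq:weak} was known for any of these tests. The proof uses two classical tools, averaging a likelihood ratio over a group and monotone likelihood ratios \citep[Chapters 3 and 6]{lr}. The new observation is that averaging over permutations within the estimated clusters produces the required monotonicity, whatever the selection event. A related argument gives a finite-sample bound for the plug-in test.

Section~\ref{sec:background} recalls the truncated F test and explains the difficulty with the weak null. Section~\ref{sec:main} contains the main results. Section~\ref{sec:scope} shows which features of the test they depend on, and treats unknown covariance. We close with a discussion in Section~\ref{sec:discussion}. Proofs are in the Appendix.

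\section{Background: the homogeneous case}\label{sec:background}

\subsection{\citet{yb}'s method}

Let $m=|C_k|+|C_{k'}|\ge3$ and $v=\one_{C_k}/|C_k|-\one_{C_{k'}}/|C_{k'}|$. Writing $\I_C$ for the diagonal matrix with diagonal $\one_C$, define the orthogonal projections
\begin{equation}\label{eq:proj}
\cP_0=\frac{vv^\top}{\|v\|^2},\qquad
\cP_1=\sum_{j\in J}\Big(\I_{C_j}-\frac{\one_{C_j}\one_{C_j}^\top}{|C_j|}\Big),\qquad
\cP_2=\I_n-\cP_0-\cP_1,
\end{equation}
where $J=\{k,k'\}$. The weak null says that $\cP_0\mu=0$, and the strong null says that $\cP_0\mu=\cP_1\mu=0$. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product.

Set $a=q\cdot\textnormal{rank}(\cP_0)$ and $d=q\cdot\textnormal{rank}(\cP_1)$, so that here $a=q$ and $d=(m-2)q$. The test statistic is
\[
R=\frac{\|\cP_0X\|^2/a}{\|\cP_1X\|^2/d},
\]
and the test conditions on $Z=(T,U_0,U_1,\cP_2X)$, where
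\[
T=\|\cP_0X\|^2+\|\cP_1X\|^2,\qquad U_0=\frac{\cP_0X}{\|\cP_0X\|},\qquad U_1=\frac{\cP_1X}{\|\cP_1X\|}.
\]
The dataset with the same $Z$ and with test statistic $r$ is
\[
x'(r)=\sqrt{\frac{T\,ar}{d+ar}}\;U_0+\sqrt{\frac{T\,d}{d+ar}}\;U_1+\cP_2X .
\]
Let $\mathcal S'=\{r>0:\Cl(x'(r))=\Cl(X)\}$, and let $f_{a,d}$ be the $\textnormal F_{a,d}$ density.

\begin{theorem}[{\citealp[Theorem 2]{yb}}]\label{thm:yb}
Under \eqref{eq:model} and the strong null \eqref{eq:strong}, the conditional density of $R$ given $\Cl(X)$ and $Z$ is proportional to $f_{a,d}(r)\one\{r\in\mathcal S'\}$. The upper tail probability of this distribution at $R$, denoted by $P'$, is therefore uniformly distributed.
\end{theorem}

\subsection{Challenges under the weak null}

If the clusters were fixed in advance, the weak null would cause no trouble. Variation within clusters makes the denominator of $R$ a noncentral $\chi^2$ variable, so the ordinary F test is conservative. This comparison does not survive conditioning. Under the weak null, the conditional density in Theorem~\ref{thm:yb} becomes proportional to
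\begin{equation}\label{eq:tilt}
f_{a,d}(r)\,\one\{r\in\mathcal S'\}\cdot\exp\bigg(\frac{\langle\mu,U_1\rangle}{\sigma^2}\sqrt{\frac{T\,d}{d+ar}}\bigg).
\end{equation}
When $\langle\mu,U_1\rangle<0$, the last factor favors large values of $r$, and it can be arbitrarily steep. Removing it by also conditioning on $\cP_1X$ would determine $R$ completely. This is the obstacle that \citet{fithian} identify for a saturated model with unknown variance. It can lead to a complete loss of error control.

\begin{example}\label{ex:order}
Let $n=3$ and $q=1$. Consider the rule that returns $\{1,2\},\{3\}$ if $X_1<X_2$, and $\{1\},\{2,3\}$ otherwise. For the first partition $\mathcal S'=(0,\infty)$, so $P'$ is the ordinary F test p-value. Take $\sigma=1$ and $\mu=(\lambda,-\lambda,0)^\top$, which satisfies the weak null for this partition. Given $X_1<X_2$, we have $X_1-X_2\to0$ in probability as $\lambda\to\infty$, while $X^\top v$ has a fixed normal distribution. Hence $R\to\infty$, and the selective Type I error tends to one.
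\end{example}

\section{Main results: the heterogeneous case}\label{sec:main}

The rule in Example~\ref{ex:order} depends on the order in which the data points are listed. We now show that this is the only source of trouble.

\subsection{Symmetric clustering procedures}

We allow procedures that are randomized, and p-values that condition on more than the final partition. A \emph{procedure} returns an output $O$ in a finite set, with known probabilities
\[
\omega_o(x)=\PP\{O=o\mid X=x\}.
\]
The output consists of a partition of $[n]$, together with any other record of the algorithm on which the p-value will condition. A permutation $g$ of $[n]$ acts on data by moving row $i$ to position $g(i)$, and acts on outputs by the corresponding relabeling of indices. We call the procedure \emph{symmetric} if
\begin{equation}\label{eq:sym}
\omega_{go}(gx)=\omega_o(x)\quad\text{for all $g$, all $o$, and almost all $x$.}
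\end{equation}

Hierarchical clustering with any standard linkage is symmetric, whether we record the partition or the whole merge history. So is the randomized version of \citet{wbp}. Lloyd's algorithm for k-means is symmetric when it starts from $K$ data points drawn uniformly at random, and we may record these seeds and all intermediate assignments.

In fact, \emph{any} algorithm $\mathcal A$ becomes symmetric if we first shuffle the rows. Draw a uniform permutation $\tau$, record $O=(\tau,\mathcal A(\tau X))$, and map the resulting partition back by $\tau^{-1}$. Then \eqref{eq:sym} holds for the action $g(\tau,o)=(\tau g^{-1},o)$.

\subsection{The p-value}

Fix a partition $\cC=\{C_1,\dots,C_K\}$. We generalize \eqref{eq:proj} in two ways. First, $\cP_0$ may project onto any nonzero space of vectors that are constant on each cluster. Second, $J\subseteq[K]$ may be any set for which $\cP_1\ne0$. With $R$, $Z$ and $x'(r)$ defined as before, let
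\begin{equation}\label{eq:pvalue}
P'=\frac{\int_R^\infty f_{a,d}(r)\,\omega_O(x'(r))\,\mathrm dr}{\int_0^\infty f_{a,d}(r)\,\omega_O(x'(r))\,\mathrm dr}.
\end{equation}
For a deterministic procedure and the original projections, this is the p-value of \citet{yb}. For Lloyd's algorithm, with $\cP_0$ projecting onto several contrasts, it is the unknown-variance p-value of \citet{yh}. For a randomized merge history, it is the p-value of \citet{wbp}.

We measure errors conditionally on $\{O\in\cE\}$, where $\cE$ is a \emph{selection set}. By this we mean a set of outputs with partition $\cC$ that has positive probability and is closed under permutations within clusters. The main example is the set of all outputs with partition $\cC$. Smaller sets allow the output to determine which pair is tested, such as the pair that is merged next.

\subsection{Main result}

\begin{theorem}\label{thm:main}
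Assume \eqref{eq:model}, with $\mu$ and $\sigma>0$ arbitrary. Let the procedure be symmetric, let $\cE$ be a selection set, and let $\alpha\in(0,1)$. If the weak null $\cP_0\mu=0$ holds, then
\begin{equation}\label{eq:main}
\PP\{P'\le\alpha\mid O\in\cE\}\le\alpha,
\end{equation}
with equality if and only if $\cP_1\mu=0$. More generally, for every $\mu$,
\begin{equation}\label{eq:dir}
\PP\{P'\le\alpha,\ \langle\cP_0\mu,\cP_0X\rangle\le0\mid O\in\cE\}\le\alpha\cdot\PP\{\langle\cP_0\mu,\cP_0X\rangle\le0\mid O\in\cE\}.
\end{equation}
\end{theorem}

Thus the truncated F test has size exactly $\alpha$ over the weak null, and this size is attained precisely on the strong null. By \eqref{eq:dir}, a rejection also supports a directional conclusion: the true difference $\mu^\top v$ has a positive inner product with the observed difference $X^\top v$.

To see why the theorem holds, suppose we are told the residuals in each cluster, but not which data point has which residual. By symmetry, this is enough to compute $P'$. With only this information, the exponential factor in \eqref{eq:tilt} is replaced by its average over the group $G$ of permutations within the clusters indexed by $J$,
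\begin{equation}\label{eq:Psi}
\Psi(w)=\frac1{|G|}\sum_{g\in G}\exp\Big(\frac{w\,\langle\mu,gU_1\rangle}{\sigma^2}\Big),\qquad\text{evaluated at } w=\sqrt{\frac{T\,d}{d+ar}} .
\end{equation}
The function $\Psi$ is convex, and $\Psi'(0)=0$ because the residuals sum to zero in each cluster. So $\Psi$ is nondecreasing on $[0,\infty)$, and the averaged factor always favors \emph{small} values of $r$.

The guarantee averages over any random seeds or shuffle, and over the labels in a recorded history. This cannot be avoided in general. The shuffled version of Example~\ref{ex:order} is symmetric, but its error given the realized shuffle can still approach one.

\subsection{Consequences}

In the rest of the paper, $\cP_0=vv^\top/\|v\|^2$.

\subsubsection{Pooling across clusters}

The original test uses only the residuals of the two clusters being compared, since even the strong null says nothing about the others. Theorem~\ref{thm:main} allows $J=[K]$ with no assumption on any cluster. This raises the residual degrees of freedom from $(m-2)q$ to $(n-K)q$, and makes it possible to compare two singletons. For well-separated clusters, the pooled p-value decays at the best possible rate.

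\begin{proposition}\label{prop:pool}
Let the procedure be deterministic, with output $\Cl(X)$. Let $\mathcal B$ be a nonempty bounded open subset of the space of mean matrices that are constant on each cluster of $\cC$. Suppose that each $\mu\in\mathcal B$ has $\mu^\top v\neq0$, and that $\Cl(x)=\cC$ for all $x$ near $\mu$. Then the following hold as $\sigma\to0$.
\begin{enumerate}
\item[(a)] For each $\mu\in\mathcal B$, both $P'/\sigma^d$ and its reciprocal are bounded in probability.
\item[(b)] Let $\tilde P$ be any function of $X$ that is a valid p-value given $\Cl(X)=\cC$ when $\mu=0$ and $\sigma=1$. If $\mu$ is uniform on $\mathcal B$ and $\alpha_\sigma/\sigma^{(n-K)q}\to0$, then $\PP\{\tilde P\le\alpha_\sigma,\ \Cl(X)=\cC\}\to0$.
\end{enumerate}
\end{proposition}

Pooling also changes the truncation set, so we do not claim that it improves power at every signal strength.

\subsubsection{Confidence regions}

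For $\delta\in\R^q$, let $P'_\delta$ be the p-value \eqref{eq:pvalue} computed from the data $X-v\delta^\top/\|v\|^2$, with selection probabilities $x\mapsto\omega_o(x+v\delta^\top/\|v\|^2)$.

\begin{corollary}\label{cor:ci}
For a symmetric procedure and any $\mu$ and $\sigma$, the region $\{\delta:P'_\delta>\alpha\}$ contains $\mu^\top v$ with probability at least $1-\alpha$, conditionally on $O\in\cE$.
\end{corollary}

This guarantee does not require the estimated clusters to be homogeneous, which they seldom are when the true groups overlap. The region excludes zero exactly when $P'\le\alpha$. We make no claim about its size.

\subsection{The plug-in test}

The other common approach substitutes
\[
\hat\sigma^2_\all=\frac1N\sum_{i=1}^n\|X_i-\bar X\|^2,\qquad N=(n-1)q,
\]
into the test of \citet{gao}. In our notation, the resulting p-value is
\[
P_\all=\frac{\int_{\|\cP_0X\|}^\infty y^{q-1}e^{-y^2/(2\hat\sigma_\all^2)}\,\omega_O\big(yU_0+(\I_n-\cP_0)X\big)\,\mathrm dy}{\int_0^\infty y^{q-1}e^{-y^2/(2\hat\sigma_\all^2)}\,\omega_O\big(yU_0+(\I_n-\cP_0)X\big)\,\mathrm dy}.
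\]
It is not exactly valid at every level. Even with no selection, if $q=2$ and $\mu=0$ then $\PP\{P_\all\le1/e\}=(1-\frac1{n-1})^{n-2}>1/e$. However, the inflation can be bounded uniformly. Following \citet[Proposition 1]{yb}, we call a procedure \emph{location- and scale-invariant} if $\omega_o(cx+\one_nb^\top)=\omega_o(x)$ for all $c\ne0$ and $b\in\R^q$. This covers the standard hierarchical and k-means algorithms.

\begin{theorem}\label{thm:plugin}
Assume \eqref{eq:model} with $n\ge3$, and let the procedure be location- and scale-invariant. Under the weak null \eqref{eq:weak}, for every output $o$ of positive probability and every $\alpha\in(0,1)$,
\[
\PP\{P_\all\le\alpha\mid O=o\}\le\frac{2}{1-\sqrt{\pi/(8N)}}\cdot\frac{\alpha}{1-\alpha}.
\]
\end{theorem}

The bound holds for any $K$, and however unlikely the selected clustering is. For $n=30$, $q=2$ and $\alpha=0.05$, it is below $0.115$. The proof views $P_\all$ as a truncated F p-value whose reference distribution has been multiplied by a kernel centered at the observed statistic, and bounds the effect of this localization.

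\section{Scope of the guarantee}\label{sec:scope}

Example~\ref{ex:order} shows that the symmetry assumption in Theorem~\ref{thm:main} cannot be dropped. One might suspect that, given symmetry, any natural exact test of the strong null is valid under the weak null. This is false. Our counterexamples use \emph{exact 2-means}, the symmetric procedure that returns the split with the smallest within-cluster sum of squares. As in Example~\ref{ex:order}, the failures occur conditionally on an unlikely partition.

\subsection{Conditioning on less}

Under the strong null, conditioning on $T$ and $\cP_2X$ already removes all nuisance parameters, and conditioning on the directions $U_0,U_1$ serves only to simplify the computation. Let $P^\circ$ be the upper tail probability of $R$ under the strong null, given only $\Cl(X)$, $T$ and $\cP_2X$. The next result shows that the directions matter under the weak null.

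\begin{proposition}\label{prop:less}
Apply exact 2-means with $n=4$, and let $\cC=\{\{1,2\},\{3,4\}\}$. For every $\alpha\in(0,1)$ and all sufficiently large $q$, there is a $\mu$ satisfying the weak null for which
\[
\PP\{P^\circ\le\alpha\mid\Cl(X)=\cC\}\to1\quad\text{as }\sigma\to0.
\]
\end{proposition}

\subsection{Unknown covariance}

Now let the rows $X_i\sim\mathcal N(\mu_i,\Sigma)$ be independent, with $\Sigma\succ0$ unknown and $n\ge q+2$. Following \citet{cg}, take the polar decomposition $X-\one_n\bar X^\top=QH$, where $Q$ has orthonormal columns and $H\succ0$. With $\nu=v/\|v\|$, define $B$, $u$, $h$ and $Q_\perp$ by
\[
B=\|Q^\top\nu\|^2,\qquad u=\frac{Q^\top\nu}{\sqrt B},\qquad Qu=\sqrt B\,\nu+\sqrt{1-B}\,h,\qquad Q_\perp=Q(\I_q-uu^\top).
\]
Varying $B$ with everything else fixed gives the datasets
\[
x''(b)=\Big[\big(\sqrt b\,\nu+\sqrt{1-b}\,h\big)u^\top+Q_\perp\Big]H+\one_n\bar X^\top
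\]
and the p-value
\[
P''=\frac{\int_B^1f(b)\,\omega_O(x''(b))\,\mathrm db}{\int_0^1f(b)\,\omega_O(x''(b))\,\mathrm db},
\]
where $f$ is the $\textnormal{Beta}(\frac q2,\frac{n-1-q}2)$ density. For $K=2$, Hotelling's statistic equals $(n-2)B/(1-B)$, and this is the construction behind the one-dimensional test of \citet{cg}. For $K>2$, our version uses the scatter of all $n$ rows, whereas theirs uses only the tested rows.

We call a procedure \emph{affine invariant} if $\omega_o(x)$ is unchanged when the same invertible affine map is applied to every row of $x$. Any algorithm based on Euclidean distances has this property if it is run after whitening by the sample covariance.

\begin{theorem}\label{thm:cov}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If the procedure is affine invariant, then under the weak null, $\PP\{P''\le\alpha\mid O=o\}\le\alpha$ for every $\Sigma$ and every output $o$ of positive probability.
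\item[(b)] Apply exact 2-means with $n=4$, $q=2$ and $\Sigma=\sigma^2\,\textnormal{diag}(2,1)$, and let $\cC=\{\{1,2\},\{3,4\}\}$. There is a $\mu$ satisfying the weak null for which $\PP\{P''\le\alpha\mid\Cl(X)=\cC\}\to1$ as $\sigma\to0$.
\end{enumerate}
\end{theorem}

The permutation argument breaks down here because $x''(b)$ shrinks only one component of the residual matrix, while $x'(r)$ shrinks the whole matrix towards zero.

\section{Discussion}\label{sec:discussion}

For isotropic noise, passing from a known to an unknown variance does not require a change of null hypothesis. Existing truncated F p-values for symmetric clustering procedures can be read as evidence of a difference between cluster averages, with no assumption on the means within clusters.

Several questions remain open. We do not know the best constant in Theorem~\ref{thm:plugin}, or whether the plug-in test is valid at conventional levels for the standard algorithms. It would be useful to know whether Theorem~\ref{thm:main} holds for Lloyd's algorithm with fixed seeds. Finally, this paper is theoretical, and the gain from pooling at moderate signal strengths deserves an empirical study.

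\appendix

\section{Proofs}

Throughout, the partition and the projections are fixed. We write $\PP_0$ and $\EE_0$ for the model with mean zero and the true covariance.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ci}}

We begin with the usual monotone likelihood ratio argument, in the form that we need.

\begin{lemma}\label{lem:mlr}
Suppose that under $\PP_0$ we have $X=x(R,Z)$, where the real variable $R$ has density $f$ and is independent of $Z$. Let
\[
P=\frac{\int_R^\infty f(r)\,\omega_O(x(r,Z))\,\mathrm dr}{\int f(r)\,\omega_O(x(r,Z))\,\mathrm dr}.
\]
If $\ell(r,z,o)\ge0$ is nonincreasing in $r$ and $\EE_0[\ell(R,Z,O)]<\infty$, then
\[
\EE_0\big[(\one\{P\le\alpha\}-\alpha)\,\ell(R,Z,O)\big]\le0.
\]
Equality holds if $\ell$ does not depend on $r$. The inequality is strict if $\ell(\cdot,Z,O)$ is strictly decreasing with positive probability.
\end{lemma}

\begin{proof}
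Given $(Z,O)$, the density of $R$ is proportional to $f(r)\omega_O(x(r,Z))$, and $P$ is its continuous survival function evaluated at $R$. Thus $\{P\le\alpha\}=\{R\ge r_\alpha\}$ for some $r_\alpha=r_\alpha(Z,O)$, and this event has conditional probability $\alpha$. The conditional expectation of interest therefore equals that of
\[
(\one\{R\ge r_\alpha\}-\alpha)\big(\ell(R,Z,O)-\ell(r_\alpha,Z,O)\big).
\]
This product is never positive. It vanishes if $\ell$ is constant in $r$, and it is almost surely negative if $\ell$ is strictly decreasing in $r$.
\end{proof}

Under $\PP_0$, the variables $\|\cP_0X\|$, $\|\cP_1X\|$, $U_0$, $U_1$ and $\cP_2X$ are independent. The ratio of two independent $\chi^2$ variables is independent of their sum, so $R\sim\textnormal F_{a,d}$ is independent of $Z$. Lemma~\ref{lem:mlr} therefore applies to $P'$. By Fubini's theorem, changing $\omega$ on a null set leaves $P'$ almost surely unchanged. Replacing $\omega_o(x)$ by the average of $\omega_{go}(gx)$ over all $g$, we may thus assume that \eqref{eq:sym} holds for every $x$.

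Let $G$ be the group of permutations that map each $C_j$, $j\in J$, to itself and fix all other indices. Viewing these as matrices, we have for every $g\in G$
\begin{equation}\label{eq:group}
g\cP_0=\cP_0g=\cP_0,\qquad g\cP_2=\cP_2g=\cP_2,\qquad g\cP_1=\cP_1g,\qquad\text{and}\qquad\frac1{|G|}\sum_{g\in G}g=\I_n-\cP_1 .
\end{equation}
Indeed, the vectors fixed by $G$ are exactly those in the range of $\I_n-\cP_1=\cP_0+\cP_2$.

By \eqref{eq:group}, replacing $X$ with $gX$ leaves $R$, $T$, $U_0$ and $\cP_2X$ unchanged, and replaces $x'(r)$ with $gx'(r)$. By \eqref{eq:sym}, the pairs $(X,O)$ and $(gX,gO)$ then give the same p-value. Since $g\cE=\cE$, the function
\[
\psi(X,O)=(\one\{P'\le\alpha\}-\alpha)\,\one\{O\in\cE,\ \langle\mu,U_0\rangle\le0\}
\]
satisfies $\psi(gX,gO)=\psi(X,O)$. Moreover, under $\PP_0$ the pair $(gX,gO)$ has the same law as $(X,O)$.

The likelihood ratio of the true model to $\PP_0$ is $L(X)=c\exp(\langle\mu,X\rangle/\sigma^2)$, with $c>0$ a constant. Hence, for each $g\in G$,
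\[
\EE[\psi(X,O)]=\EE_0[\psi(X,O)L(X)]=\EE_0[\psi(X,O)L(gX)].
\]
Averaging over $g$ gives $\EE[\psi]=\EE_0[\psi\bar L]$, where
\[
\bar L=c\,\exp\Big(\frac{\langle\mu,\cP_2X\rangle}{\sigma^2}\Big)\cdot\exp\Big(\frac{\|\cP_0X\|\,\langle\mu,U_0\rangle}{\sigma^2}\Big)\cdot\Psi(\|\cP_1X\|)
\]
and $\Psi$ is defined in \eqref{eq:Psi}. The function $\Psi$ is positive and convex, and by \eqref{eq:group},
\[
\Psi'(0)=\sigma^{-2}\langle\mu,(\I_n-\cP_1)U_1\rangle=0 .
\]
So $\Psi$ is nondecreasing on $[0,\infty)$. For fixed $Z$, the norm $\|\cP_0X\|$ is strictly increasing in $R$, and $\|\cP_1X\|$ is strictly decreasing. It follows that
\[
\ell=\bar L\cdot\one\{O\in\cE,\ \langle\mu,U_0\rangle\le0\}
\]
is nonincreasing in $R$. Lemma~\ref{lem:mlr} gives $\EE[\psi]\le0$, which is \eqref{eq:dir}.

If $\cP_0\mu=0$, then $\langle\mu,U_0\rangle=0$ and we obtain \eqref{eq:main}. If also $\cP_1\mu=0$, then $\Psi\equiv1$ and equality holds. If instead $\cP_1\mu\ne0$, then $\langle\mu,U_1\rangle\ne0$ almost surely. In that case $\Psi$ is strictly convex, hence strictly increasing on $[0,\infty)$, and the inequality is strict. This proves the theorem.

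The argument used \eqref{eq:sym} only for $g\in G$. Since $gv=v$ for such $g$, the shifted selection probabilities that define $P'_\delta$ have the same property. At $\delta=\mu^\top v$, the shifted data satisfy the weak null, and Corollary~\ref{cor:ci} follows. \qed

\subsection{Proof of Proposition~\ref{prop:pool}}

For (a), parametrize $x'(r)$ by $w=\|\cP_1x'(r)\|$, and write $\iota(w)$ for the indicator that this dataset has partition $\cC$. On the event $\Cl(X)=\cC$, whose probability tends to one,
\[
P'=\frac{\int_0^{\|\cP_1X\|}w^{d-1}(T-w^2)^{q/2-1}\,\iota(w)\,\mathrm dw}{\int_0^{\sqrt T}w^{d-1}(T-w^2)^{q/2-1}\,\iota(w)\,\mathrm dw}.
\]
Since $\cP_1\mu=0$, we have $T\to\|\cP_0\mu\|^2>0$ and $\sqrt T\,U_0+\cP_2X\to\mu$ in probability. There is therefore a fixed $\epsilon>0$ such that $\iota=1$ on $(0,\epsilon]$ with probability tending to one. With probability tending to one, the denominator then lies between two positive constants, and the numerator lies between two constant multiples of $\|\cP_1X\|^d$. The claim follows because $\|\cP_1X\|\sim\sigma\chi_d$.

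For (b), let $\mathcal M$ be the $Kq$-dimensional space containing $\mathcal B$. The projections of $X$ onto $\mathcal M$ and $\mathcal M^\perp$ are independent, and their densities are at most $1/\textnormal{vol}(\mathcal B)$ and $(2\pi\sigma^2)^{-(n-K)q/2}$. With probability tending to one, $X$ lies in a fixed ball. On that ball, the density of $X$ is at most $c\,\sigma^{-(n-K)q}$ times the standard Gaussian density, for a constant $c$. The probability in question is thus at most $c\,\sigma^{-(n-K)q}\alpha_\sigma+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:plugin}}

Define the kernel
\[
\kappa(u)=\exp\Big(-\frac N2(e^u-1-u)\Big),\qquad u\in\R .
\]
It is log-concave, has its maximum $\kappa(0)=1$, and vanishes at $\pm\infty$.

\begin{lemma}\label{lem:kernel}
Let $\rho$ be a finite measure on $\R$ with no atoms, let $\beta>0$, and let
\[
D=\Big\{t:\int_{z\ge t}\kappa(z-t)\,\rho(\mathrm dz)\le\beta\int_{z\le t}\kappa(z-t)\,\rho(\mathrm dz)\Big\}.
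\]
Then $\rho(D)\le2\beta\rho(\R)/(1-\sqrt{\pi/(8N)})$.
\end{lemma}

\begin{proof}
For $u\ge0$, put $\kappa_-(u)=\kappa(-u)$ and $\varphi(u)=-\kappa_-'(u)$, so that $\varphi$ is a probability density on $[0,\infty)$. Let $\gamma=\int_0^\infty\kappa(u)\varphi(u)\,\mathrm du$. Log-concavity gives $\kappa_-(w+u)\le\kappa_-(w)\kappa_-(u)$ for $w,u\ge0$. Integrating by parts and using $\kappa'\le0$ on $[0,\infty)$, we get
\begin{multline}\label{eq:nbu}
\int_0^\infty\kappa(u)\varphi(w+u)\,\mathrm du=\kappa_-(w)+\int_0^\infty\kappa'(u)\kappa_-(w+u)\,\mathrm du\\
\ge\kappa_-(w)\Big(1+\int_0^\infty\kappa'(u)\kappa_-(u)\,\mathrm du\Big)=\gamma\,\kappa_-(w).
\end{multline}

Take finitely many points $t_1<t_2<\cdots$ in $D$, and define
\[
\lambda_j=1-\sum_{i<j}\lambda_i\kappa(t_j-t_i),\qquad\Lambda(z)=\sum_{i:\,t_i\le z}\lambda_i\kappa(z-t_i).
\]
Since $\kappa$ decreases on $[0,\infty)$, induction on $j$ shows that $\lambda_j\ge0$, $\Lambda(t_j)=1$ and $0\le\Lambda\le1$. By \eqref{eq:nbu}, for every $z$,
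\[
\gamma\sum_{i:\,t_i\ge z}\lambda_i\kappa(z-t_i)\le\sum_{i:\,t_i\ge z}\lambda_i\int_{t_i}^\infty\kappa(y-t_i)\varphi(y-z)\,\mathrm dy\le\int_z^\infty\Lambda(y)\varphi(y-z)\,\mathrm dy\le1 .
\]
Summing the inequalities that express $t_i\in D$, with weights $\lambda_i$, we conclude that
\begin{equation}\label{eq:Lambda}
\int\Lambda\,\mathrm d\rho\le\beta\rho(\R)/\gamma .
\end{equation}

We next choose the points so that $\Lambda$ is close to one on $D$. Because $\Lambda\le1$, the points in any interval of length one have total weight at most $1/\kappa(1)$. Hence, for $z\in[t_j,t_j+\epsilon]$,
\[
\Lambda(z)\ge\sum_{i\le j}\lambda_i\kappa(z-t_i)\ge1-c\,\epsilon,\qquad c=\frac1{\kappa(1)}\sum_{l=0}^\infty\sup_{u\ge l}|\kappa'(u)|<\infty .
\]
The set $D$ is closed, since $\rho$ has no atoms. Given a compact $D'\subseteq D$, take as our points the smallest element of each nonempty set $D'\cap[l\epsilon,(l+1)\epsilon]$, $l\in\mathbb Z$. Then $\Lambda\ge1-c\,\epsilon$ on $D'$. Letting $\epsilon\to0$ and then $D'\uparrow D$ in \eqref{eq:Lambda} gives $\rho(D)\le\beta\rho(\R)/\gamma$.

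It remains to bound $\gamma$. Write $1-e^{-u}=\sinh u-(\cosh u-1)$ and substitute $\zeta=\cosh u-1$. Since $\sqrt{\zeta^2+2\zeta}\ge\sqrt{2\zeta}$,
\begin{align*}
\gamma&=\frac N2\int_0^\infty(1-e^{-u})\,e^{-N(\cosh u-1)}\,\mathrm du\\
&=\frac12-\frac N2\int_0^\infty\frac{\zeta e^{-N\zeta}}{\sqrt{\zeta^2+2\zeta}}\,\mathrm d\zeta\ \ge\ \frac12\Big(1-\sqrt{\frac\pi{8N}}\Big).\qedhere
\end{align*}
\end{proof}

We now prove the theorem. Let $\cP_*=\I_n-\cP_0-\one_n\one_n^\top/n$, and set
\[
V=\frac{\cP_*X}{\|\cP_*X\|},\qquad S=\frac{\|\cP_0X\|^2}{\|\cP_*X\|^2},\qquad T_*=\|\cP_0X\|^2+\|\cP_*X\|^2=N\hat\sigma^2_\all .
\]
Invariance gives $\omega_o(X)=\omega_o(\sqrt S\,U_0+V)$. Substituting $y^2=s\|\cP_*X\|^2$, we find that on $\{O=o\}$,
\begin{equation}\label{eq:plug}
P_\all=\frac{\int_S^\infty s^{q/2-1}e^{-Ns/(2+2S)}\,\omega_o(\sqrt s\,U_0+V)\,\mathrm ds}{\int_0^\infty s^{q/2-1}e^{-Ns/(2+2S)}\,\omega_o(\sqrt s\,U_0+V)\,\mathrm ds}.
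\end{equation}
Both $\omega_o(X)$ and \eqref{eq:plug} depend only on $(S,U_0,V)$, and neither changes when $(U_0,V)$ is replaced by $(-U_0,-V)$.

These variables depend only on the centered data, so under the weak null we may assume $\mu=\cP_*\mu$. Under $\PP_0$, the variables $S,U_0,V,T_*$ are independent, and the density of $S$ is proportional to $s^{q/2-1}(1+s)^{-N/2}$. Averaging over the sign change and over $T_*$, we may replace the likelihood ratio by $\ell(S,V)$, where
\[
\ell(s,V)=c\;\EE_0\bigg[\cosh\bigg(\frac{\langle\mu,V\rangle}{\sigma^2}\sqrt{\frac{T_*}{1+s}}\bigg)\,\bigg|\,V\bigg].
\]
This function is positive, bounded and nonincreasing in $s$.

Fix $(U_0,V)$. Let $\rho_0$ be the image under $z=\log(1+s)$ of the measure
\[
s^{q/2-1}(1+s)^{-N/2}\,\omega_o(\sqrt s\,U_0+V)\,\mathrm ds,
\]
and let $\rho$ be $\rho_0$ weighted by $\ell$. With $t=\log(1+S)$, the function $s\mapsto e^{-Ns/(2+2S)}$ is proportional to $(1+s)^{-N/2}\kappa(z-t)$. By \eqref{eq:plug}, $P_\all\le\alpha$ is therefore equivalent to
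\[
\int_{z\ge t}\kappa(z-t)\,\rho_0(\mathrm dz)\le\frac\alpha{1-\alpha}\int_{z\le t}\kappa(z-t)\,\rho_0(\mathrm dz).
\]
Because $\ell$ is nonincreasing, this implies the same inequality for $\rho$. So the rejection region lies in the set $D$ of Lemma~\ref{lem:kernel}, with $\beta=\alpha/(1-\alpha)$. Taking expectations over $(U_0,V)$,
\[
\PP\{P_\all\le\alpha\mid O=o\}\le\frac{\EE_0[\rho(D)]}{\EE_0[\rho(\R)]},
\]
and the lemma completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:less}}\label{app:less}

We use the following form of Laplace's method.

\begin{lemma}\label{lem:laplace}
Let $Y\sim\mathcal N(\theta,\sigma^2\Gamma)$ with $\Gamma\succ0$, and let $A$ be a nonempty open set. Let $A^*$ be the set of minimizers of $\Delta(y)=(y-\theta)^\top\Gamma^{-1}(y-\theta)$ over the closure $\bar A$. Given $Y\in A$, the distance from $Y$ to $A^*$ tends to zero in probability as $\sigma\to0$.
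\end{lemma}

\begin{proof}
Let $\Delta_0$ be the minimum, and fix $\epsilon>0$. By compactness of the sublevel sets of $\Delta$, there is an $\eta>0$ such that $\Delta\ge\Delta_0+2\eta$ at all points of $\bar A$ at distance at least $\epsilon$ from $A^*$. For $\sigma\le1$, the integral of $e^{-\Delta/(2\sigma^2)}$ over those points is at most a constant times $e^{-(\Delta_0+2\eta)/(2\sigma^2)}$. The set $A\cap\{\Delta<\Delta_0+\eta\}$ is open and nonempty, so the integral over $A$ is at least a positive constant times $e^{-(\Delta_0+\eta)/(2\sigma^2)}$.
\end{proof}

For $n=4$, describe the centered data by $y_j=x^\top\nu_j\in\R^q$, where
\[
\nu_1=\tfrac12(1,1,-1,-1)^\top,\qquad\nu_2=\tfrac12(1,-1,1,-1)^\top,\qquad\nu_3=\tfrac12(1,-1,-1,1)^\top .
\]
Exact 2-means maximizes the between-cluster sum of squares. This equals $\|y_j\|^2$ for the three splits into pairs, and $\frac13\|y_1\pm y_2\pm y_3\|^2$ for the four splits with a singleton. Up to ties, $\cC$ is therefore selected on the open set
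\begin{equation}\label{eq:A}
A=\Big\{\|y_1\|^2>\max\big(\|y_2\|^2,\ \|y_3\|^2,\ \tfrac13\|y_1\pm y_2\pm y_3\|^2\big)\Big\}.
\end{equation}
The weak null says that $\mu^\top\nu_1=0$, and $R=2\|y_1\|^2/(\|y_2\|^2+\|y_3\|^2)$.

Both $A$ and $R$ depend only on the direction of $(y_1,y_2,y_3)$, which under the strong null is independent of $(T,\cP_2X)$. Hence, whenever $R\ge3/2$,
\begin{equation}\label{eq:Pcirc}
P^\circ\le\PP\{\textnormal F_{q,2q}\ge3/2\}/\PP_0(A).
\end{equation}
The numerator tends to zero as $q\to\infty$. For the denominator, \eqref{eq:A} consists of strict homogeneous linear inequalities in the $3\times3$ Gram matrix $W$ of $(y_1,y_2,y_3)$. These inequalities are unchanged by adding a multiple of $\I_3$ to $W$. Under $\PP_0$, the matrix $(\sigma^{-2}W-q\I_3)/\sqrt q$ converges in distribution to a nondegenerate Gaussian symmetric matrix, so $\liminf_q\PP_0(A)>0$. The bound \eqref{eq:Pcirc} is thus below $\alpha$ for all large $q$.

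Fix such a $q\ge2$, and let $\mu=\nu_2e_1^\top$. On $\bar A$,
\[
\|y_1\|^2+\|y_2-e_1\|^2+\|y_3\|^2\ge\|y_2\|^2+\|y_2-e_1\|^2\ge\tfrac12 .
\]
Equality throughout forces $y_2=e_1/2$, $y_3=0$ and $\|y_1\|=1/2$, and it is attained in $\bar A$ at $y_1=e_2/2$. Every minimizer therefore has $R=2$. By Lemma~\ref{lem:laplace}, the conditional probability that $R\ge3/2$ tends to one. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}

\subsubsection{Affine invariant procedures}

Under $\PP_0$, the matrix $Q$ is uniform among matrices with orthonormal columns in $\one_n^\perp$, it is independent of $(\bar X,H)$, and $B$ has density $f$ \citep{muirhead}. Consider the compact group of maps $Q\mapsto\Gamma_1Q\Gamma_2$, where $\Gamma_1$ and $\Gamma_2$ are orthogonal and $\Gamma_1$ fixes $\one_n$ and $\nu$. These maps preserve $B$ and the law of $Q$.

The group acts transitively on the possible values of $(u,h,Q_\perp)$. Indeed, such a triple is equivalent to a unit vector $u$ together with the matrix $hu^\top+Q_\perp$, which has orthonormal columns in $\{\one_n,\nu\}^\perp$. Given $B$, the triple therefore has the unique invariant distribution. It follows that $B$ is independent of $Z=(\bar X,H,u,h,Q_\perp)$, so Lemma~\ref{lem:mlr} applies to $P''$.

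The map $(u,h,Q_\perp)\mapsto(-u,h,Q_\perp)$ commutes with the group action, and hence preserves the invariant distribution. It multiplies the centered part of each $x''(b)$ on the right by $H^{-1}(\I_q-2uu^\top)H$. By affine invariance, it changes neither the selection probabilities nor $P''$.

Since $\mu^\top\nu=0$, the likelihood ratio has the form
\[
c\,\exp\big(\textnormal{tr}(\Sigma^{-1}\mu^\top X)\big)=c_1(\bar X,H,Q_\perp)\,\exp\big(\sqrt{1-B}\;u^\top H\Sigma^{-1}\mu^\top h\big).
\]
Averaging over the sign of $u$ replaces the last exponential by a hyperbolic cosine, which is nonincreasing in $B$. Applying Lemma~\ref{lem:mlr} to this average, multiplied by $\one\{O=o\}$, proves (a).

\subsubsection{Exact 2-means}

We use the notation of Appendix~\ref{app:less}, writing each $y_j$ as a row vector. Let $\mu=\nu_2\,(14,36)+\nu_3\,(1,2)$, which satisfies the weak null. With $\|(z_1,z_2)\|_*^2=z_1^2/2+z_2^2$, the function in Lemma~\ref{lem:laplace} is
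\[
\Delta=\|y_1\|_*^2+\|y_2-(14,36)\|_*^2+\|y_3-(1,2)\|_*^2 .
\]
On $\bar A$ we have $\|y_1\|_*^2\ge\frac12\|y_2\|^2$, with equality only if $y_1=(\pm\|y_2\|,0)$. The function $\frac12\|y_2\|^2+\|y_2-(14,36)\|_*^2$ has the unique minimizer $(7,24)$. The resulting lower bound on $\Delta$ can thus be attained only at
\begin{equation}\label{eq:star}
y_1=(\pm25,0),\qquad y_2=(7,24),\qquad y_3=(1,2).
\end{equation}
At these two points $\|y_1\|=\|y_2\|$, and the other inequalities in \eqref{eq:A} hold strictly, since
\[
\|y_1\pm y_2\pm y_3\|^2\le33^2+26^2=1765<3\cdot625 .
\]
So both points lie in $\bar A$, and they are the minimizers. By Lemma~\ref{lem:laplace}, it suffices to show that $P''\to0$ as the centered data approach either point from within $A$.

Put $t=\sqrt{(1-b)/(1-B)}$. From the definitions, $h^\top x=\sqrt{(1-B)/B}\;y_1$, and the coordinates of $x''(b)$ satisfy
\[
\|y_1(b)\|^2=\|y_1\|^2+(1-t^2)\|h^\top x\|^2,\qquad y_2(b)=y_2-(1-t)(\nu_2^\top h)\,h^\top x .
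\]
Here $h$ is a unit vector in the span of $\nu_2$ and $\nu_3$. At the points \eqref{eq:star}, the requirement that $h^\top x$ be a positive multiple of $y_1$ gives
\[
h=\pm\frac{-\nu_2+12\nu_3}{\sqrt{145}},\qquad h^\top x=\pm\frac{(5,0)}{\sqrt{145}} .
\]
Therefore $\|y_1(b)\|^2=625+\frac5{29}(1-t^2)$ and $y_2(b)=\big(7+\frac{1-t}{29},\,24\big)$, and so
\[
\|y_2(b)\|^2-\|y_1(b)\|^2=(1-t)\Big(\frac{9-5t}{29}+\frac{1-t}{841}\Big).
\]
This is positive for $0\le t<1$, and negative for $t$ slightly above $1$. In other words, $x''(b)\notin\bar A$ for every $b>B$, while $x''(b)\in A$ for all $b$ in an interval just below $B$.

At the points \eqref{eq:star}, the centered data have full rank and $0<B<1$, so $B$ and $x''(b)$ depend continuously on the data nearby. As the data approach either point, the numerator of $P''$ tends to zero by dominated convergence. The denominator has a positive lower limit by Fatou's lemma. This proves (b). \qed

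\end{document}
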